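# THE COMPLEXITY OF DYNAMIC NETWORK LOADING WITH AFFINE ARC PERFORMANCE FUNCTIONS: A DICHOTOMY FOR FIXED NETWORKS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The Dynamic Network Loading Problem (DNLP) asks for the travel times that result from given path flows. We determine its complexity on every fixed network whose arc performance functions are affine with positive rational coefficients. Path flow rates are stepwise, any simple path may carry flow, and the horizon $T$ is counted in unary.

If the network has no directed cycle of three or more arcs, the exact solution can be computed in polynomial time. If it has such a cycle, even a single triangle, the problem is PSPACE-complete. It is then PSPACE-hard even to approximate one arc travel time within a constant additive error, with bounded flow rates given on a fixed time grid. The constants depend only on the network.

On the hard networks, the solution can have exponentially many breakpoints in $T$. Exact loading takes time $2^{O(T)}$ up to polynomial factors, and under the exponential time hypothesis even approximate loading cannot be done in time $2^{o(T/\log T)}$.

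# CHAPTER 1. INTRODUCTION

Algorithms for Dynamic Traffic Assignment (DTA) alternate between choosing path flows and computing the travel times that these flows cause. The second task involves no choices, and it is usually treated as a matter of simulation. We show that, in a standard analytical model, it is already intractable on a one-way triangle.

## 1.1 The Dynamic Network Loading Problem

We study the model in which the travel time of an arc is an affine function of the amount of flow on it at the moment of entry. For this model, Farver (2001) showed that stepwise path flow rates produce stepwise arc flow rates. She gave an exact algorithm that visits the breakpoints of these rates in chronological order.

## 1.2 Motivation

Farver observed that breakpoints reproduce. A change in the exit rate of an arc affects the vehicles entering at that moment, and so returns as a later change in the exit rate. She expected this growth to limit exact methods, asked for sharper bounds on it, and proposed a comparison with discrete-time methods.

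Behind these questions lies a more basic one. Is the growth a weakness of one algorithm, which a better representation or a small error tolerance would remove? Or do the breakpoints contain information that every algorithm must process?

## 1.3 Objectives and Contributions

We answer this question for each fixed network, under the assumptions of Section 2.1.

- Without a directed cycle of three or more arcs, exact loading takes polynomial time.
- With such a cycle, loading is PSPACE-complete. Hardness holds for a constant error, bounded flow rates on a fixed grid, and paths of at most two arcs.
- In the second case the number of breakpoints can be exponential in the horizon. Under the exponential time hypothesis, enumerating them is optimal up to a logarithmic factor in the exponent, even among algorithms that are allowed this error.

Thus, unless P = PSPACE, no polynomial-time discretization can guarantee that accuracy on such a network. On a single cycle each origin-destination pair has only one path, so the lower bounds also apply to the DTA problem.

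The proof uses the returning breakpoints as a memory. Vehicles that travel over two arcs carry information from one arc's memory to the next. Each transfer weakens the signal, and the main work is to restore it exactly.

## 1.4 Background

### 1.4.1 Network Loading

The affine model and its first-in first-out (FIFO) property are due to Friesz et al. (1993). Xu et al. (1999) and Farver (2001) treat existence, uniqueness and computation on networks. Carey and McCartney (2003) study the recurring patterns in the exit flow of one arc.

### 1.4.2 Complexity

Cominetti, Correa and Olver (2022) construct point-queue equilibria with exponentially many phases. Graf and Harks (2023) prove NP-hardness for questions about instantaneous equilibria. Both results use route choice and networks of growing size. Gamarnik and Katz (2010) simulate counter machines in fluid models of growing dimension. Kamiyama (2026) proves PP-hardness on a fixed graph for an optimization problem with constant transit times. None of these results concerns the loading of a fixed network.

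We borrow the idea of evaluating quantified formulas by Boolean operations and shifts on very long vectors from Pratt and Stockmeyer (1976). The idea that compositions of piecewise linear functions can encode PSPACE comes from the work of Bartholdi et al. (2020) on Thompson's groups. Our traffic operations give only weakened compositions, so their group identities do not apply, and Chapter 3 develops a replacement.

## 1.5 Outline

Chapter 2 states the dichotomy and proves the upper bounds. Chapter 3 shows how to compute with weakened compositions. Chapter 4 realizes this computation on a cycle and proves the lower bounds. Chapter 5 discusses limitations and open questions.

# CHAPTER 2. FORMULATION AND UPPER BOUNDS

## 2.1 Discussion of Assumptions

The network $G$ is fixed and initially empty. Each arc $a$ has the performance function $D_a(X)=\alpha_aX+\beta_a$, with rational $\alpha_a,\beta_a>0$. A path repeats no node, and any path may carry flow.

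An instance consists of nonnegative stepwise path flow rates $f_p$, with rational breakpoints and values, and an integer horizon $T$. We write $T$ in unary, so a polynomial-time algorithm may spend time polynomial in the length of the period being simulated.

## 2.2 Notation and Formulation

Let $U_{ap}$ and $V_{ap}$ be the cumulative flows of path $p$ into and out of arc $a$. Let $U_a$ and $V_a$ be their sums over $p$, and let $s_a$ be the exit time function. The model is

$$s_a(t)=t+\beta_a+\alpha_a\bigl(U_a(t)-V_a(t)\bigr),\qquad V_{ap}(s_a(t))=U_{ap}(t), \tag{1}$$

with $V_{ap}=0$ on $[0,\beta_a]$. On the first arc of $p$ we have $U_{ap}(t)=\int_0^tf_p$. On any later arc, $U_{ap}$ is the cumulative exit flow of $p$ from the preceding arc.

These equations have a unique solution. It is continuous and piecewise linear, and each $s_a$ is strictly increasing (Farver 2001, Theorems 2 and 3; see also Xu et al. 1999).

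The decision problem DNLP($G$) asks whether $s_a(t)-t\ge\omega$, given an instance, an arc $a$, and rationals $t\le T$ and $\omega$.

For a positive integer $Q$, we call an instance **$Q$-coarse** if:

- all breakpoints and values of the $f_p$ are multiples of $1/Q$;
- all path flow rates and arc travel times are at most $Q$; and
- only paths of one or two arcs carry flow.

## 2.3 Statement of the Dichotomy

The exponential time hypothesis (ETH) asserts that, for some $c>0$, 3-SAT with $N$ variables cannot be solved in time $O(2^{cN})$.

**Theorem 1** *Fix a network $G$ as in Section 2.1.*

*(i) If $G$ has no directed cycle of three or more arcs, the exact solution on $[0,T]$ can be computed in polynomial time.*

*(ii) For every $G$, the exact solution can be computed in time $2^{O(T)}$ times a polynomial in the input size, and DNLP($G$) belongs to PSPACE.*

**Theorem 2** *Fix a network $G$ as in Section 2.1 that has a directed cycle of three or more arcs. Then DNLP($G$) is PSPACE-complete. Moreover, there is an integer $Q$, depending only on $G$, with the following properties.*

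*(i) For $Q$-coarse instances, it is PSPACE-hard to distinguish $s_a(t)-t=\omega$ from $s_a(t)-t\le\omega-1/Q$.*

*(ii) Under ETH, no algorithm distinguishes these cases in time $2^{o(T/\log T)}$.*

*(iii) There are $Q$-coarse instances, with $T$ arbitrarily large, in which an exit flow rate has $2^{\Omega(T)}$ breakpoints in $[0,T]$.*

## 2.4 Analysis of One Arc

Consider one arc and drop its subscript. Let $\tau^n$ be the $n$-th iterate of $s$, restricted to $[0,\beta]$. Since $s(0)=\beta$ and $s(t)\ge t+\beta$, the intervals $\tau^n([0,\beta])$ tile $[0,\infty)$.

**Lemma 1** *For $0\le\xi\le\beta$, we have $\tau^0(\xi)=\xi$ and*

$$\tau^{n+1}(\xi)=\xi+(n+1)\beta+\alpha U(\tau^n(\xi)). \tag{2}$$

*Conversely, functions satisfying (2) define a solution of (1) through $s\circ\tau^n=\tau^{n+1}$.*

**Proof of Lemma 1:**

By (1), $\tau^1-\tau^0=\beta+\alpha U\circ\tau^0$. For $n\ge1$,

$$\tau^{n+1}-\tau^n=\beta+\alpha\,(U\circ\tau^n-U\circ\tau^{n-1}).$$

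Summing gives (2). Subtracting consecutive instances of (2) gives the converse. □

We picture $[0,\beta]$ as a circular belt. The point $\xi$ passes the entrance at time $\tau^n(\xi)$ in **revolution** $n$. A vehicle entering then leaves when the same point comes round again.

## 2.5 Upper Bounds for a Network

**Proof of Theorem 1:**

(i) Write $a\prec a'$ if $a'$ immediately follows $a$ on some path. A cycle of this relation is a closed walk in which any three consecutive nodes are distinct. Following the walk until a node first repeats gives a directed cycle of at least three arcs. Hence $\prec$ is acyclic, and we process the arcs in a compatible order.

Suppose that on $[0,T]$ the entrance functions of an arc have $B$ linear pieces in total, with coefficients of at most $b$ bits. Extend them as constants beyond $T$. We need $O(T)$ revolutions.

By (2), a breakpoint of $\tau^{n+1}$ is a breakpoint of $\tau^n$ or the preimage under $\tau^n$ of an entrance breakpoint. The revolutions tile the time axis, so each $\tau^n$ has $O(B)$ pieces. Each application of (2) adds $O(b)$ bits to the coefficients. In revolution $n+1$,

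$$V_{ap}=U_{ap}\circ\tau^n\circ(\tau^{n+1})^{-1}.$$

The exit functions therefore have $O(BT)$ pieces with coefficients of $O(bT)$ bits, and can be computed in polynomial time. The number of arcs is fixed, so (i) follows.

(ii) Let $\Delta=\min_a\beta_a$. At stage $j$ we have a list of times in $[0,j\Delta]$, including both ends, between which all $U_{ap}$ and $V_{ap}$ are affine. We also have their values at these times. Since $s_a(j\Delta)\ge(j+1)\Delta$, linear interpolation through $(0,0)$ and the points $(s_a(t),U_{ap}(t))$ determines $V_{ap}$ up to time $(j+1)\Delta$.

The next list consists of $0$, $(j+1)\Delta$, and those times $s_a(t)$ and input breakpoints that lie between them. We store fractions without reducing them. Each stage multiplies the list length and the bit length by at most a constant, and adds a polynomial in the input size. There are $O(T)$ stages, which gives the time bound.

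A stage uses only searches through the list and a fixed number of arithmetic operations per entry. It can therefore be computed in space logarithmic in the size of its input. Recomputing each bit of the preceding stage whenever it is needed, we compose the $O(T)$ stages in polynomial space. □

# CHAPTER 3. COMPUTING WITH PIECEWISE LINEAR FUNCTIONS

## 3.1 Notation and Definitions

A **map** is an increasing piecewise linear bijection of $\mathbb R$. Its support is the closure of the set of points that it moves. Its translate by $d$ is $z\mapsto h(z-d)+d$, and its rescaling by $\sigma>0$ is $h[\sigma](z)=\sigma h(z/\sigma)$.

For $\lambda,\mu\in[0,1]$, put

$$h_\lambda=(1-\lambda)\,\mathrm{id}+\lambda h,\qquad h^{\lambda,\mu}=h_\mu\circ h_\lambda^{-1}.$$

We call $h^{\lambda,\mu}$ a **slice** of $h$ if $\lambda$ and $\mu$ are distinct rationals in the open interval $(0,1)$. A slice is a weakened copy of $h$ or of its inverse. Slicing preserves supports and commutes with translation and rescaling. The definition gives

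$$(h^{\lambda,\mu})^{\lambda',\mu'}=h^{\lambda+\lambda'(\mu-\lambda),\;\lambda+\mu'(\mu-\lambda)},\qquad h^{\mu,\nu}\circ h^{\lambda,\mu}=h^{\lambda,\nu}. \tag{3}$$

We say that $H$ **holds** $h$ if $h$ is a slice $H^{\lambda,\mu}$. It holds $h$ forwards if $\lambda<\mu$, and backwards otherwise. By (3), holding is transitive and has the following property.

> **(H)** If $H$ holds $h$, then so does $H^{\lambda,\mu}$ for all rational $(\lambda,\mu)\in[0,1]^2$ close enough to $(0,1)$ or to $(1,0)$. The direction is kept in the first case and reversed in the second.

A **term** is a slice of a variable, or a slice of the composition of two terms. Chapter 4 will show that traffic can evaluate any term.

**Lemma 2** *Suppose that the map $B$ is affine with slope $q$ on an interval containing the support of $h$. Put $\varphi(\lambda)=\lambda q/(1-\lambda+\lambda q)$. Then*

$$B^{\mu,\lambda}\circ(B\circ h)^{\lambda,\mu}=B_\lambda\circ h^{\varphi(\lambda),\varphi(\mu)}\circ B_\lambda^{-1}. \tag{4}$$

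**Proof of Lemma 2:**

Write $B(z)=qz+d$ on the interval. There, both $(B\circ h)_\lambda$ and $B_\lambda\circ h_{\varphi(\lambda)}$ equal $(1-\lambda)z+\lambda qh(z)+\lambda d$. Elsewhere both equal $B_\lambda$. Using this identity for $\lambda$ and for $\mu$ gives (4). □

## 3.2 Restoration of a Weakened Signal

The **tent** $[x,\,y\to y',\,z]$ is the map that is the identity outside $[x,z]$, sends $y$ to $y'$, and is affine on $[x,y]$ and $[y,z]$. All four numbers are rational, with $y,y'\in(x,z)$. If $y\ne y'$, its slices are exactly the nontrivial tents on $[x,z]$ whose two middle entries lie strictly between $y$ and $y'$.

We represent the bit 1 by $\gamma=[0,\,\tfrac13\to\tfrac23,\,1]$ and the bit 0 by the identity. A **signal** assigns a map to each pair of bits, and we operate on signals case by case. For $Z\subset\{0,1\}^2$, let $h|Z$ equal $h$ on $Z$ and the identity elsewhere. Let $Z_i$ be the set of pairs whose $i$-th bit is 1.

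The **available** signals form the smallest class that contains:

- the slices of $\gamma|Z_1$ and $\gamma|Z_2$;
- the slices of the composition of any two available signals; and
- the rational translates of available signals.

**Lemma 3** *If $h|Z$ is available for one tent $h\ne\mathrm{id}$, then it is available for every tent $h$.*

**Proof of Lemma 3:**

We omit $Z$ from the notation. Call a real triple $\{x<y<z\}$ *good* if every tent whose four entries are close enough to $x,y,y,z$ is available.

Every tent is a slice of an arbitrarily close tent with the same ends. So if all tents close to a given one, with the same ends, are compositions of two available tents, then the given tent is available.

*Step 1: If two triples in a set $x_1<x_2<x_3<x_4$ are good, then all four are.*

Consider rational points $X_i$ close to $x_i$. A tent with breakpoints at three of the $X_i$ fixes $X_1$ and $X_4$, and moves the pair $(X_2,X_3)$ along a line:

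| Breakpoints | Line through $(X_2,X_3)$ |
|---|---|
| $X_1,X_2,X_3$ | horizontal |
| $X_2,X_3,X_4$ | vertical |
| $X_1,X_2,X_4$ | through $(X_4,X_4)$ |
| $X_1,X_3,X_4$ | through $(X_1,X_1)$ |

These four directions are distinct.

Let $h$ be a tent close to any one of the four triples. Complete its breakpoints to a quadruple $X$ as above, and put $Y=h(X)$. Draw the line of the first good type through $(X_2,X_3)$ and the line of the second good type through $(Y_2,Y_3)$. They meet at a nearby rational point.

Thus two available tents, applied in succession, take $X$ to $Y$. Their composition is affine between consecutive $X_i$ and is the identity outside $[X_1,X_4]$, so it equals $h$. This proves Step 1. The argument never moves $X_1$ or $X_4$, so it also applies when either is held at a fixed rational value.

*Step 2: All triples of small diameter are good.*

Let the given tent have ends $x,z$. All tents on $[x,z]$ with middle entries in some open interval $I$ are available. Apply Step 1 to $x<y<y'<z$ with $y,y'\in I$, holding $x$ and $z$ fixed. It shows that tents close to $\{x,y,y'\}$ with left end $x$ are available.

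Now apply Step 1 to $x<y<y'<y''$, holding $x$ fixed. It shows that every triple in $I$ is good. By translation, so is every triple of diameter less than $|I|$.

*Step 3: All triples are good.*

Suppose that all triples of diameter less than $D$ are good, and let $x<y<z$ with $z-x<3D/2$. Choose distinct points $u,v\ne y$ in the middle third of $[x,z]$. Then $\{x,u,v\}$, $\{y,u,v\}$ and $\{z,u,v\}$ are good. By Step 1, so are $\{x,y,u\}$ and $\{y,z,u\}$, and hence so is $\{x,y,z\}$. Induction proves the claim.

*Step 4: All tents are available.*

Fix rational ends $x<z$. Relate $y$ to $y'$ if all tents on $[x,z]$ with middle entries close to $(y,y')$ are available. The relation is reflexive by Step 3. It is symmetric because the inverse of a slice is a slice. It is transitive because

$$[x,\,y'\to y'',\,z]\circ[x,\,y\to y',\,z]=[x,\,y\to y'',\,z].$$

Its classes are open, so the interval $(x,z)$ is a single class. □

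## 3.3 Boolean Operations

**Lemma 4** *The signal $\gamma|Z$ is available for $Z=Z_1$, $Z_2$, $Z_1\cap Z_2$, $Z_1\setminus Z_2$ and $Z_1\cup Z_2$.*

**Proof of Lemma 4:**

Lemma 3 makes every tent available on $Z_1$ and on $Z_2$. For the intersection, write

$$\kappa(h)=h^{1/5,\,4/5},\qquad \Gamma_B(h)=\kappa(B)^{-1}\circ\kappa(B\circ h).$$

If $B$ and $h$ are available, so are the slices of $\Gamma_B(h)$. Take

$$B=[0,\,2\to4,\,5]\,|\,Z_1,\qquad B'=[0,\,2\to\tfrac13,\,5]\,|\,Z_1,\qquad E=\Gamma_{B'}\bigl(\kappa(\Gamma_B(\gamma|Z_2))\bigr).$$

Outside $Z_2$, the signal $E$ is the identity. On $Z_2\setminus Z_1$ it is $\kappa^3(\gamma)=\gamma^{49/125,\,76/125}$.

On $Z_1\cap Z_2$ we use (4). With $q=2$, the operation $\Gamma_B$ takes the slice $(\tfrac13,\tfrac89)$ and rescales by $\tfrac65$. With $q=\tfrac16$, the operation $\Gamma_{B'}$ takes the slice $(\tfrac1{25},\tfrac25)$ and rescales by $\tfrac56$. The rescalings cancel, and (3) gives $E=\gamma^{103/225,\,26/45}$. Note that

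$$\tfrac{49}{125}<\tfrac{103}{225}<\tfrac{26}{45}<\tfrac{76}{125}.$$

Let $A_0$ and $A_1$ be the increasing affine functions from $[0,1]$ onto the outer and the inner interval. They agree at exactly one point $\lambda$, which is rational and lies in $(0,1)$. Choose a rational $\mu\ne\lambda$ in $(0,1)$. By (3),

$$E^{\lambda,\mu}\circ(\gamma|Z_2)^{A_0(\mu),A_0(\lambda)}=\gamma^{A_0(\mu),A_1(\mu)}\,|\,(Z_1\cap Z_2).$$

The tent on the right is nontrivial. Taking a slice and applying Lemma 3 settles the intersection.

For the difference, compose $\gamma|Z_1$ with $\gamma^{-1}|(Z_1\cap Z_2)$. For the union, compose $\gamma|(Z_1\setminus Z_2)$ with $\gamma|Z_2$. In each case, take a slice and apply Lemma 3. □

## 3.4 Operations on Sets

Fix finite derivations of the signals in Lemma 4. Choose an integer $\Lambda$ such that every map in these derivations is supported in $(-\Lambda/2,\Lambda/2)$. For a finite set $S\subset\mathbb Z$, let $\langle S\rangle$ be the composition of the translates of $\gamma$ by $\Lambda i$, for $i\in S$.

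Terms have no translation operation, so we supply translations as additional arguments. An **$(r,\rho)$-ruler**, with $r>0$, is a map equal to $z+r$ on $[-\rho,\rho]$.

**Lemma 5** *There are a constant $C$ and fixed terms that perform the following operations.*

*(i) For $c\in\{\tfrac12,1,2\}$, turn any $(r,\rho)$-ruler into a $(cr,\rho-Cr)$-ruler.*

*(ii) From $\langle S\rangle$, $\langle S'\rangle$, a $(1,\rho)$-ruler and an $(r,\rho)$-ruler, produce*

$$\langle S\rangle,\quad\langle S\cap S'\rangle,\quad\langle S\cup S'\rangle,\quad\langle S\setminus S'\rangle\quad\text{or}\quad\langle S\pm r\rangle.$$

*Here $r$ is a positive integer, $S,S'\subset[-M,M]$, and $\rho\ge\Lambda(M+2r+1)$.*

*(iii) For a fixed rational $d\in(0,\tfrac12)$, turn $\langle\emptyset\rangle$ into the identity and $\langle\{0\}\rangle$ into a $(d,1)$-ruler. This uses a $(1,\rho)$-ruler with $\rho$ at least a constant depending on $d$.*

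**Proof of Lemma 5:**

If $R$ is an $(r,\rho)$-ruler, then $R^{\lambda,\mu}$ shifts the points of $[-\rho+r,\rho-r]$ by $(\mu-\lambda)r$.

(i) Put $R'=R^{1/8,7/8}$ and $R''=(R'\circ R')^{1/8,7/8}$. Then $R''\circ R''$ is a ruler with shift $9r/4$ and radius $\rho-O(r)$. Its slices give the three required shifts.

(ii) We first translate the value $h$ of a term by $d$, where $d/r$ is a fixed rational and $0<|d|\le r/2$. Widening the outermost slice of the term gives a term whose value $h^+$ holds $h$. By (H), there is a rational $\varepsilon\in(0,\tfrac12)$ such that $(h^+)^{1-\varepsilon,\varepsilon}$ still holds $h$.

Let $B$ be a slice of the ruler with shift $d/(1-\varepsilon)$. Apply (4) to $B$ and $h^+$, with $q=1$ and $(\lambda,\mu)=(1-\varepsilon,\varepsilon)$. The left side is a composition of two terms. The right side is the translate of $(h^+)^{1-\varepsilon,\varepsilon}$ by $d$, and one of its slices is the translate of $h$. By repetition, we can translate by any fixed rational multiple of $r$. The bound on $\rho$ ensures that each $B$ is a translation on an interval containing the supports involved.

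Now run the derivations of Lemma 4 on $\langle S\rangle$ and $\langle S'\rangle$, using the $(1,\rho)$-ruler for their translations. By the choice of $\Lambda$, every operation acts separately on each interval $[\Lambda i-\Lambda/2,\Lambda i+\Lambda/2]$. This gives the first four terms. Translating the first by $\pm\Lambda r$ gives the last.

(iii) By Lemma 3, both factors of

$$[-3,\,-2\to-2+2d,\,2+2d]\circ[-2,\,2\to2+2d,\,3]$$

are available on $Z_1$. The composition equals $z+2d$ on $[-2,2]$, so its slice $(\tfrac14,\tfrac34)$ is a $(d,1)$-ruler. Translations are replaced as in (ii). □

# CHAPTER 4. LOADING A CYCLE

Fix a directed cycle $a_1,\dots,a_K$ with $K\ge3$, reading indices modulo $K$. Write $\alpha_i,\beta_i$ for the coefficients of $a_i$. We use only the paths $(a_i)$ and $(a_i,a_{i+1})$, which repeat no node because $K\ge3$. Their flows are called one-arc and two-arc flows. All numbers chosen below are rational.

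## 4.1 Cells and Their Contents

A **cell** is an interval $I$ of an arc's belt. Its **pass** in revolution $n$ is the time interval $\tau^n(I)$, and its **duration** is the length of that interval.

Identify both $I$ and its pass affinely with $[-1,1]$. Then $\tau^n$ becomes an increasing bijection $H$ of $[-1,1]$, which we extend by the identity to a map. We call $H$ the **content** of the cell. The cell is **blank** if $H=\mathrm{id}$.

The **shape** of a flow during a pass is its cumulative flow, normalized in the same way to a nondecreasing function from $[-1,1]$ onto $[-1,1]$. A constant rate has shape $\mathrm{id}$.

**Lemma 6** *Suppose that a cell has length $m$ and content $H$, and that flow of total mass $M$ and shape $F$ enters during its pass. In the next revolution its duration is $m+\alpha M$ and its content is*

$$H'=(F\circ H)_\lambda,\qquad\lambda=\frac{\alpha M}{m+\alpha M}. \tag{5}$$

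*Any part of the flow that enters at a constant rate leaves during the next pass with shape $H\circ(H')^{-1}$.*

**Proof of Lemma 6:**

By (2), the next passage time of the normalized belt point $z$ is a constant plus $\tfrac12\bigl(mz+\alpha MF(H(z))\bigr)$. Normalizing gives (5). A vehicle entering at normalized time $H(z)$ leaves at normalized time $H'(z)$, which proves the last statement. □

A cell that gets no flow becomes blank. We also use three further operations.

- **Wait.** Supply one-arc flow at a constant rate. For any chosen factor $\lambda\in(0,1)$, the content becomes $H_\lambda$ and the duration becomes $m/(1-\lambda)$. In particular, a blank cell can be given any duration greater than its length.
- **Send.** For $0<\lambda<\mu<1$, wait with factor $\mu$. In the next revolution, supply two-arc flow at a constant rate with factor $\lambda/\mu$. This flow reaches the next arc as a **stream** of shape $H^{\lambda,\mu}$.
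- **Receive.** Let a stream of shape $F$ and mass $M$ enter during the pass of a blank cell, together with new two-arc flow of mass $M'\ge0$ at a constant rate. The content becomes $F_\nu$, where $\nu=\alpha M/(m+\alpha M+\alpha M')$. If $M'>0$, the new flow goes on as a **relayed** stream of shape $F_\nu^{-1}$. Note that $\nu\to1$ as $m,M'\to0$.

## 4.2 Construction of a Timetable

A **plan** lists, for each revolution, finitely many non-overlapping cells in the upper halves $[\beta_i/2,\beta_i]$ of the belts. It gives the mass and the piecewise linear shape of the new flow supplied during each pass. No other new flow enters while an upper half is passing. We impose two rules.

1. In each revolution, at most one cell gets new two-arc flow. In the next revolution, a cell of the next arc with the same duration is named to receive it.
2. No end of a cell used in revolution $n+1$ lies inside a cell that gets flow in revolution $n$.

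By rule 2 and equation (2), the masses alone determine the durations of all listed cells and of the gaps between them.

A **block** is a finite part of a plan that leaves no stream to be received after its end.

**Lemma 7** *Fix a finite list of blocks. There is a $Q$ such that every plan consisting of $\ell$ of these blocks is realized by a $Q$-coarse instance with $T=O(\ell)$. The instance and the end times of all passes can be computed in polynomial time.*

**Proof of Lemma 7:**

Let $W\ge\max_i\beta_i$ bound the duration of every upper half, and put $\Pi=3W$. In each revolution $n\ge1$, mark one cell on every arc. Mark the sending and receiving cells if a stream changes arcs in that revolution, and mark the whole upper half on the other arcs. We arrange that the marked passes start at time $n\Pi$.

Suppose that revolution $n$ of an arc ends by time $n\Pi+W$, as is true for $n=0$. Supply one-arc flow of mass $M$ at a constant rate during the pass of its lower half. In revolution $n+1$, the upper half then starts at

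$$\tau^n(\beta)+\beta/2+\alpha M.$$

The required starting time lies in $[(n+1)\Pi-W,(n+1)\Pi]$, so some $M\ge0$ attains it. Revolution $n+1$ then ends by time $(n+1)\Pi+W$.

Each sending pass now coincides with its receiving pass. By induction on the revolutions, the planned flows satisfy (2) and flow conservation. By Lemma 1 and uniqueness, they are the solution of the loading problem.

The timetable depends only on the masses. The flow rates, and the offsets of their breakpoints from the times $n\Pi$, range over a finite set of rationals determined by the list of blocks. Every vehicle leaves an arc in the revolution after it enters, so travel times are at most $3\Pi$. Any sufficiently large common denominator serves as $Q$. □

## 4.3 Evaluation of Terms

Fix $k$ disjoint cells of equal length $m_0$ in $[\beta_1/2,3\beta_1/4]$, called **registers**. Work cells are taken from the last quarters of the belts. Blank registers can be loaded with any given rational contents $H$, by supplying one-arc flow of shape $\mathrm{id}+(H-\mathrm{id})/\lambda$ with $\lambda$ close to 1.

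**Lemma 8** *Let $E_1,\dots,E_k$ be terms in $k$ variables. There is a $\sigma_0>0$ with the following property. For any rational $\sigma_1,\dots,\sigma_k\in(0,\sigma_0]$, one block changes the register contents $H=(H_1,\dots,H_k)$, whatever they are, into*

$$E_1(H)[\sigma_1],\ \dots,\ E_k(H)[\sigma_k].$$

**Proof of Lemma 8:**

We perform one transfer at a time. Before a blank cell receives a stream, a wait gives it the correct duration. Any cell that holds a map needed later waits with factors close enough to 1 that, by (H), it continues to hold that map. All choices depend on slice parameters, and not on $H$.

*Step 1: Moving and copying.*

By (H), a cell that holds $h$ can send a stream whose shape holds $h$. A sufficiently short blank cell that receives this stream then holds $h$, in the same direction. If it also relays a sufficiently small mass, the relayed shape holds $h$ in the opposite direction.

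Relaying repeatedly around the cycle leaves any desired number of cells holding $h$. The finitely many slices of $H_j$ that occur in the terms are all slices of a single slice of $H_j$. We can therefore make a separate work cell that holds each occurrence. We then let the registers become blank.

*Step 2: A cell that holds $h$ can deliver to $a_1$ a stream of shape exactly $h$.*

Move $h$ along at least two arcs, by sending and receiving, until a cell on $a_K$ holds it. If the original direction is backwards, use a relay exactly once on the way. The last cell holds $h$ forwards, so it can send $h$ itself.

*Step 3: A cell that holds $h$ can give a sufficiently short blank cell on $a_1$ the content $h$ and a prescribed duration $w$, in any prescribed, sufficiently late revolution.*

Extend the slice slightly at its second parameter. This shows that the given cell also holds a map $h^+$ with $h=(h^+)_\mu$ for some $\mu<1$. By Step 2, deliver $h^+$ to a blank cell of length $m$, without relaying. Its content becomes $(h^+)_\nu$.

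For small $m$ we have $\nu(1-m/w)>\mu$. Let the cell wait at least twice. Use the factor $1-m/w$ in the last wait, and choose the others so that the product of $\nu$ and all the factors is $\mu$. The final content is $h$ and the final duration is $w$.

*Step 4: Composition.*

Suppose that two cells hold $h$ and $h'$. Plan a stream of shape $h$ by Step 2, and let $M$ and $w$ be its mass and duration. Before it is sent, use Step 3 to prepare a cell of length $m$ that will have content $h'$ and duration $w$ when the stream arrives. The numbers $M$ and $w$ do not depend on $m$.

Let the stream enter with no other flow. By (5), the content becomes $(h\circ h')_\lambda$, where $\lambda\to1$ as $m\to0$. For small $m$, the cell therefore holds any prescribed slice of $h\circ h'$. By induction on the terms, we obtain cells holding $E_1(H),\dots,E_k(H)$.

*Step 5: Writing the results.*

Apply Step 3 to the central part of register $j$, of length $\sigma_jm_0$, giving it the content $E_j(H)$ and duration 1. Let all registers finish in the same revolution. In the last wait, apply the same factor to the two blank outer parts of the register. The three durations are then proportional to the three lengths, so the whole register has content $E_j(H)[\sigma_j]$.

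The number of work cells is bounded in terms of $K$ and the $E_j$. Their lengths are subject only to upper bounds, so they can be chosen disjoint. They get no flow in the last revolution, and registers are subdivided only after a revolution without flow. Hence rule 2 holds, also when blocks are concatenated. □

## 4.4 Amplification

Each use of Lemma 8 shrinks the stored information by a constant factor. The final answer is therefore exponentially small, and must be enlarged before it can be seen in a travel time.

**Lemma 9** *There are constants $L\ge1$ and $\delta_0>0$ and a block with the following property. If $|\delta|\le\delta_0$ and the first register equals $z+\delta$ for $|z|\le L|\delta|$, then after the block it equals $z-2\delta$ for $|z|\le2L|\delta|$.*

**Proof of Lemma 9:**

Say that a content or shape has offset $d$ if it equals $z+d\delta$ on an interval centered at 0.

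Suppose that a stream of mass $M$ and offset $e$ enters a cell of length $m$ and offset $d$. Let new two-arc flow of mass $M'$ enter with it at a constant rate. By Lemma 6, the outgoing stream and the new content have offsets

$$e'=\frac{md-\alpha Me}{m+\alpha M+\alpha M'},\qquad d'=d-e'.$$

The radius on which these formulas hold falls by at most $(|d|+|d'|)\,|\delta|$. As $M'\to\infty$,

$$d'\to d,\qquad M'e'\to md/\alpha-Me. \tag{6}$$

*Step 1: Accumulation.*

Choose an integer $J>4(1+\alpha_1/\alpha_K)$. Perform $2KJ$ such operations in consecutive revolutions, each receiving the stream of the preceding one. Operation $j=0,1,\dots$ takes place on $a_{j+1}$. It uses the register if $2K$ divides $j$, and a new blank cell otherwise. Operation 0 has no incoming stream.

Between its visits, the register waits with factors close to 1. The last of these factors is $1-m_0/w$, where $w$ is the duration of the arriving stream. It too is close to 1 when that stream has large mass.

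Choose the masses successively large. By (6), the register's offset stays close to 1. Each blank cell nearly reverses the sign of the product $Me$, and each visit to the register reverses it and adds nearly $m_0/\alpha_1$. The final stream, which travels from $a_K$ to $a_1$, can thus be given a mass $M$, offset $e$ and duration $w$ with

$$Me\le-\frac{Jm_0}{2\alpha_1},\qquad w\ge\alpha_KM,\qquad w\ge4m_0.$$

The total loss of radius is at most $C'|\delta|$, for a constant $C'$. Put $L=\max(1,2C')$. The final shape then equals $z+e\delta$ for $|z|\le L|\delta|/2$.

*Step 2: Transfer to the register.*

After its last visit, let the register become blank. In the revolution before the final stream arrives, give it duration $w$ by one-arc flow whose shape is zero on $[-\tfrac12,\tfrac12]$. On that interval its content becomes $\eta z$, with $\eta=m_0/w\le\tfrac14$.

Now let the final stream enter alone. By (5), for $|z|\le2L|\delta|\le\tfrac12$ the content becomes $\eta'(z-g\delta)$, where $0<\eta'<1$ is a constant and

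$$g=\frac{-\alpha_1Me}{m_0(1+\alpha_1M/w)}\ge\frac{J}{2(1+\alpha_1/\alpha_K)}>2.$$

Finally, supply one-arc flow whose shape is $z/\eta'$ for $|z|\le\eta'/2$, with $\lambda=2/g$. The content becomes $z-2\delta$ wherever $|z|\le2L|\delta|$ and $|z-g\delta|\le\tfrac12$. All these conditions hold with $\delta_0=1/(4L+2g)$. □

For $\delta=0$, the lemma says that the property $H(0)=0$ is preserved.

## 4.5 A Program for Quantified Formulas

Consider a machine with a fixed number of set variables and integer variables. Initially every set is $\{0\}$ and every integer is 1. An instruction performs a set operation of Lemma 5(ii), or copies, doubles or halves an integer.

**Lemma 10** *Consider a closed prenex Boolean formula with $N\ge2$ variables, where $N$ is a power of two, whose matrix is a conjunction of clauses. Suppose that the clauses are divided into $\chi\ge1$ classes, with no variable shared by two clauses of one class. In polynomial time one can construct a program of $O(\chi N\log N)$ instructions that produces $\{0\}$ if the formula is true and $\emptyset$ otherwise. Its sets lie in $[-2^{N+1},2^{N+1}]$, and its integers are powers of two in $[1,2^N]$.*

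**Proof of Lemma 10:**

Build $\Omega=\{0,\dots,2^N-1\}$ by $N$ shifts and unions. We identify its elements with truth assignments. Let $O_j$ consist of the elements whose binary digit $j$ is zero, with $O_N=\Omega$. Then

$$O_{j-1}=\Omega\cap\bigl(O_j\,\triangle\,(O_j+2^{j-1})\bigr).$$

A *sweep* can therefore produce the pairs $(O_j,2^j)$, for $j=N-1,\dots,0$, with a constant number of instructions per pair.

Given the pairs for $j$ and $j'$, a constant number of instructions exchanges digits $j$ and $j'$ in all elements of a set. We select the two subsets on which these digits differ and shift them by $\pm(2^j-2^{j'})$. Two sweeps running a distance $d$ apart thus perform any family of disjoint exchanges $(j,j-d)$ in $O(N)$ instructions.

Every permutation of $N$ positions is a product of $2\log_2N-1$ such families, and these can be found in polynomial time (Beneš 1964). Hence we can reorder the variables arbitrarily in $O(N\log N)$ instructions.

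Start with $S=\Omega$. For each class, reorder the variables so that those of each clause are adjacent. In one sweep, form the set satisfying each clause and intersect it with $S$.

Finally, order the variables so that the innermost quantifier belongs to the highest digit. In a last sweep, replace $S$ by the union of $S\cap O_j$ and $(S\setminus O_j)-2^j$ if variable $j$ is existential, and by their intersection if it is universal. □

## 4.6 The Lower Bounds

**Proof of Theorem 2:**

We use one register for each machine variable, and one more for a ruler of shift 1. At scale $u$, a set $S$ is stored as $\langle S\rangle[u]$. An integer $r$ is stored as $R[u]$, where $R$ is an $(r,\rho)$-ruler.

By Lemmas 5 and 8, each instruction is performed by a fixed block. The block rewrites every register, including those whose values do not change, and multiplies $u$ by a common small constant $\sigma$. Given a program of $\ell$ instructions from Lemma 10, we form the following plan.

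*Step 0: (Initialization)* Load the sets $\{0\}$ and $(1,\rho_0)$-rulers at a fixed small scale. Here $\rho_0\ge4C$ is a constant large enough for the uses of Lemma 5 on these initial values.

*Step 1: (Making room)* Repeatedly apply a block that copies every set and rescales it by $\sigma/2$, while it halves every ruler and rescales it by $\sigma$. At the new scale $\sigma u/2$ all stored values are unchanged, and the radius becomes $2(\rho-C)\ge3\rho/2$. After $O(N+\log\ell)$ repetitions,

$$\rho\ge C\ell\,2^N+\Lambda2^{N+3}+\rho_0.$$

*Step 2: (Computation)* Run the program. Each instruction lowers $\rho$ by at most $C2^N$, so Lemma 5 applies throughout.

*Step 3: (Amplification)* Apply Lemma 5(iii) to the result, with $d=\min(1/L,\delta_0,1/4)$, and write it to the first register. If the formula is false, this register is blank. If it is true, the register equals $z+\delta$ for $|z|\le L\delta$, where $\delta=du$ and $u$ is the current scale.

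The number $du$ is known in advance and is at least $2^{-O(N+\ell)}$. Apply Lemma 9 an even number $2j$ of times, where $4^jdu\in(\delta_0/4,\delta_0]$. This takes $O(N+\ell)$ blocks. The content now satisfies $H(-\delta)=0$, where $\delta=0$ if the formula is false and $\delta>\delta_0/4$ if it is true.

*Step 4: (Reading the result)* Give the register no flow in its next two passes. Let $t$ and $t'$ be their midpoints, which the timetable determines, and put $\omega=t'-t$. The belt point at the entrance at time $t$ has normalized position $-\delta$. In the following pass the register is blank and has duration $m_0$. Hence

$$s_{a_1}(t)-t=\omega-m_0\delta/2.$$

This equals $\omega$ if the formula is false, and is less than $\omega-m_0\delta_0/8$ if it is true.

All blocks come from a finite list that depends only on $G$. Lemma 7 therefore gives, in polynomial time, a $Q$-coarse instance with $T=O(\chi N\log N)$. We may take $Q\ge8/(m_0\delta_0)$.

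(i) Deciding the truth of quantified formulas in conjunctive normal form is PSPACE-complete (Stockmeyer and Meyer 1973). Add unused variables to make $N$ a power of two, and put each clause in its own class. This proves (i). Since PSPACE is closed under complement, Theorem 1(ii) shows that DNLP($G$) is PSPACE-complete.

(ii) Under ETH, 3-SAT with $c$ clauses cannot be solved in time $2^{o(c)}$ (Impagliazzo, Paturi and Zane 2001). Replace the occurrences of each variable by distinct copies, linked by a cycle of implications. The new formula has $N=O(c)$ variables, each in at most three clauses. Each clause shares variables with at most six others, so greedy coloring gives $\chi\le7$. Thus $T=O(c\log c)$, and an algorithm with running time $2^{o(T/\log T)}$ would contradict ETH.

(iii) Use only the program that builds $\Omega$, and stop after Step 2. Then $T=O(N)$, and some $\tau^n$ on $a_1$ has at least $2^N$ breakpoints. By (1) and (2), its inverse is $t\mapsto t-n\beta_1-\alpha_1V_{a_1}(t)$. Hence $V_{a_1}$ has at least $2^N$ breakpoints. □

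The additive gap can be turned into an arbitrary constant factor.

**Corollary 1** *Let $G$ be as in Theorem 2, and let $c>1$. There is a $Q'$, depending on $G$ and $c$, such that approximating the travel time of a two-arc path within a factor $c$ is PSPACE-hard on $Q'$-coarse instances.*

**Proof of Corollary 1:**

In the construction above, we may assume $1/Q\le\min_i\beta_i$. A vehicle entering $a_1$ at time $t$ reaches $a_2$ either at $t'$ or no later than $t'-1/Q$. Add one-arc flow of a constant mass $M>2c^2Q/\alpha_2$ on $a_2$ during $[t'-1/Q,t']$. This changes nothing before that interval. The travel time of the path $(a_1,a_2)$ is now at least $\alpha_2M$ in the first case and at most $2Q$ in the second. □

# CHAPTER 5. CONCLUSIONS AND FURTHER DIRECTIONS OF RESEARCH

For affine arc performance functions with positive rational coefficients, and with all simple paths allowed, one feature of a fixed network decides the complexity of loading it. Without a directed cycle of three or more arcs, exact continuous-time loading takes polynomial time. The nine-node test network of Farver (2001) is of this kind. With such a cycle, loading is PSPACE-complete, and accepting a small constant error does not make it easier. Every two-way street grid is of this second kind.

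These are worst-case results. The constant $Q$ is large and we have not estimated it. The construction also allows entrance rates above the capacity $1/\alpha_a$ for limited periods. It does not show that typical traffic is hard to predict.

Two questions remain. The first is whether the logarithmic factor between Theorem 1(ii) and Theorem 2(ii) can be removed. The second is whether the dichotomy extends to nonlinear arc performance functions, for which the identity (2) is no longer available.
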